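# Least Deviation of Stochastically Copositive Matrices: Sharp Growth in Ky Fan Norms and in Schatten Norms with 1 ≤ p ≤ 3

Claude

*Autonomous unpublished manuscript*

A symmetric matrix of order $n$ is stochastically copositive when it is a sum $A+B$, with $A$ positive semidefinite and $B$ entrywise nonnegative. We study the largest possible ratio $\kappa(n)$ between the least deviation $\min\|A-B\|$ and the norm of the matrix. For the Ky Fan $k$-norm, $\kappa(n)$ has order $\min\{\sqrt k,n/k\}$. Its supremum over all unitarily invariant norms has order $n^{1/3}$. For the Schatten $p$-norm with $1\le p\le 3$ or $p=4$, we find the exact exponent of growth, which has corners at $p=3/2$ and $p=2$. The lower bounds come from matrices with only one admissible decomposition, so they apply to every decomposition rule.

*Keywords:* Least deviation decomposition, stochastically copositive matrix, unitarily invariant norm

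*2020 Mathematics Subject Classification:* 15B48, 15A60, 52A41

## 1. Introduction

Luc, Martínez-Legaz and Seeger [10] proposed a way of splitting a vector along two convex sets in any normed space: among all admissible pairs of summands, take one whose members are closest to each other. One of their two motivating examples [10, Example 1.3] concerns the space $S_n$ of real symmetric matrices and the cones

$$K_1=\{A\in S_n: A\text{ is positive semidefinite}\},\qquad K_2=\{B\in S_n: B_{ij}\ge 0\text{ for all }i,j\}.$$

The sum $K_1+K_2$ consists of the stochastically copositive matrices [8]. We keep the notation

$$D(Q)=\{(A,B)\in K_1\times K_2: A+B=Q\},\qquad f(Q)=\inf_{(A,B)\in D(Q)}\|A-B\|$$

for the set of admissible decompositions and the least deviation function.

**Definition 1.1.** Let $n\ge2$. The *deviation constant* of a norm on $S_n$ is

$$\kappa(n):=\sup\{f(Q)/\|Q\|:\ 0\ne Q\in K_1+K_2\}.$$

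For mutually polar cones in a Hilbert space, the corresponding constant equals one [10, Theorem 8.7]. In the present case $K_1\cap -K_2=\{0\}$, so Propositions 4.2 and 8.3 of [10] show that $\kappa(n)$ is finite. That argument relies on compactness and gives no estimate. Our aim is to find the best quantitative form of this conclusion.

We consider *unitarily invariant* norms, that is, symmetric gauge functions of the singular values $s_1\ge\dots\ge s_n$. The main examples are the Ky Fan and Schatten norms

$$\|X\|_{(k)}=s_1+\dots+s_k,\qquad \|X\|_p=(s_1^p+\dots+s_n^p)^{1/p}.$$

Their deviation constants are written $\kappa_{(k)}(n)$ and $\kappa_p(n)$. We prove that, up to absolute constant factors,

$$\kappa_{(k)}(n)\asymp\min\{\sqrt k,\,n/k\},\qquad \sup_{\|\cdot\|\text{ unitarily invariant}}\kappa(n)\asymp n^{1/3}.$$

For $1\le p\le3$ we prove that $\kappa_p(n)\asymp n^{\omega(p)}$, up to factors depending only on $p$, where

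$$\omega(p):=\frac{p-1}{p^2}\times\begin{cases}2-p&\text{if }1\le p\le 3/2,\\ 1/2&\text{if }3/2\le p\le 2,\\ (3-p)/2&\text{if }2\le p\le 3.\end{cases}\tag{1.1}$$

Thus the exponent rises to $1/8$ at $p=4/3$, falls to $1/9$ at $p=3/2$, and returns to $1/8$ at $p=2$. We also prove that $\kappa_4(n)\asymp n^{1/32}$. For the remaining $p>3$ we give only an upper bound.

The closest earlier work concerns the Frobenius norm. Goldberg and Shaked-Monderer [7] used generalized quadrangles to show that the maximal angle between $K_1$ and $K_2$ tends to $\pi$. Elphick and Linz [6] observed that, for the same graphs, the ratio of negative to positive square energy has order $n^{1/4}$. Zhang [13] proved the matching upper bound for graphs, following a third-moment argument of Räty, Sudakov and Tomon [11].

Once the reduction of Section 2 is available, those arguments account for the value $\omega(2)=1/8$. Their natural extension by moments is recorded in Proposition 5.1, but it does not give the correct exponent for any $p\in\,]1,2[$. A division into three regimes, comparable to (1.1), is known for lower bounds on the second eigenvalue of regular graphs [1, 11].

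The material is arranged in five further sections:

Section 2. Reduction to a spectral problem.
Section 3. Nonnegative matrices with many negative eigenvalues.
Section 4. Ky Fan norms and the worst unitarily invariant norm.
Section 5. Schatten norms.
Section 6. Further consequences.

## 2. Reduction to a Spectral Problem

All norms on matrices are assumed to be unitarily invariant. A matrix of order $N\le n$ is regarded as an element of $S_n$ by adding zero rows and columns. We write $X\le Y$ for the entrywise order, $X\preceq Y$ for the semidefinite order, $X\circ Y$ for the entrywise product, and $\langle X,Y\rangle=\operatorname{tr}XY$. The symbols $X_+$ and $X_-$ always denote *spectral* parts:

$$X=X_+-X_-,\qquad X_\pm\succeq0,\qquad X_+X_-=0.$$

Three classical facts will be used (cf. [2]).

- *Weyl monotonicity.* If $X\preceq Y$, then $\|X_+\|\le\|Y_+\|$ and $\|X_-\|\ge\|Y_-\|$.
- *Ky Fan dominance.* If $\|X\|_{(k)}\le\|Y\|_{(k)}$ for all $k$, then $\|X\|\le\|Y\|$ for every unitarily invariant norm.
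- *Schur's theorem.* If $X,Y\succeq0$, then $X\circ Y\succeq0$.

A nonzero matrix $B\ge0$ has a positive eigenvalue. Hence the following definition makes sense.

**Definition 2.1.** For $N\le n$, put

$$\mu(N):=\sup\{\|B_-\|/\|B_+\|:\ B\in S_N,\ B\ge0,\ B\ne0\}.$$

We write $\mu_{(k)}$ and $\mu_p$ when the norm is a Ky Fan or a Schatten norm.

If $\|B_-\|$ is much larger than $\|B_+\|$, then $B_+=B_-+B$ is a decomposition with large deviation. This alone gives no lower bound on $f$, since $B_+$ also has the decomposition $B_++0$. The next lemma excludes all competing decompositions by an arbitrarily small perturbation in twice the order.

**Lemma 2.2.** *Let $A,B\in S_N$, where $A\succeq0$, $B\ge0$, and $B$ has zero diagonal. Let $n\ge2N$ and $\epsilon>0$. Then the decomposition*

$$Q_\epsilon:=\begin{pmatrix}A&-\epsilon A\\-\epsilon A&\epsilon^2A\end{pmatrix}+\begin{pmatrix}B&0\\0&0\end{pmatrix}\tag{2.1}$$

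*is the only admissible decomposition of $Q_\epsilon$ in $S_n$.*

*Proof.* The displayed decomposition is admissible. Let $(A',B')\in D(Q_\epsilon)$, so that $A'\succeq0$ and $A'\le Q_\epsilon$. The last $n-2N$ diagonal entries of $A'$ vanish, and hence so do the corresponding rows and columns.

Write the remaining block of $A'$ as the Gram matrix of vectors $x_1,\dots,x_N,-\epsilon y_1,\dots,-\epsilon y_N$. The entrywise inequality gives

$$|x_i|^2\le A_{ii},\qquad \langle x_i,y_j\rangle\ge A_{ij},\qquad\langle y_i,y_j\rangle\le A_{ij}.$$

It follows that $|x_i-y_i|^2\le A_{ii}-2A_{ii}+A_{ii}=0$. Thus $x_i=y_i$, and the last two inequalities force $\langle x_i,x_j\rangle=A_{ij}$. So $A'$ is the first summand in (2.1). □

**Proposition 2.3.** *For every unitarily invariant norm and every $n\ge2$,*

$$\max\{1,\ 2\mu(\lfloor n/2\rfloor)\}\le\kappa(n)\le3+2\mu(n).$$

*Proof.* Let $(A,B)\in D(Q)$. Since $B\preceq Q$, we have $\|B_+\|\le\|Q\|$. Therefore

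$$\|A-B\|=\|Q-2B\|\le\|Q\|+2\|B_+\|+2\|B_-\|\le(3+2\mu(n))\|Q\|.\tag{2.2}$$

A nonzero $Q\ge0$ with zero diagonal has $(0,Q)$ as its only decomposition. This shows that $\kappa(n)\ge1$.

Now let $B\ge0$ have order $\lfloor n/2\rfloor$, with $B_-\ne0$. By Weyl monotonicity, deleting the diagonal of $B$ neither increases $\|B_+\|$ nor decreases $\|B_-\|$. So assume that the diagonal is zero, and apply Lemma 2.2 with $A=B_-$. As $\epsilon\to0$,

$$\|Q_\epsilon\|\to\|B_+\|,\qquad f(Q_\epsilon)\to\|2B_--B_+\|\ge2\|B_-\|.\tag{2.3}$$

The last inequality holds because $B_+$ and $B_-$ have orthogonal ranges. Taking the supremum over $B$ finishes the proof. □

## 3. Nonnegative Matrices With Many Negative Eigenvalues

This section supplies the examples. Their ingredients are classical: graphs of polynomials over a finite field, as in [5], and the character sums of Hermitian forms [3, Section 9.5]. Passing to subgroups and quotients allows us to adjust the order of the matrix to the norm under consideration.

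Throughout, $q\ge2$ is a power of two and $\psi:\mathbb F_q\to\{\pm1\}$ is a nontrivial additive character. Let $\Gamma$ be a finite abelian group in which $\gamma+\gamma=0$ for every $\gamma$. A function on $\Gamma$ is *positive definite* if it is a nonnegative linear combination of characters.

**Lemma 3.1.** *Let $g$ be positive definite on $\Gamma$, and let $W$ be a subgroup. Then:*

(i) *the numbers $g(\gamma)$, $\gamma\in\Gamma$, are the eigenvalues of a symmetric nonnegative matrix of order $|\Gamma|$;*

(ii) *the restriction of $g$ to $W$ is positive definite;*

(iii) *the function $\gamma+W\mapsto\sum_{w\in W}g(\gamma+w)$ is positive definite on $\Gamma/W$.*

*Proof.* Write $g=\sum_\chi c(\chi)\chi$ with $c\ge0$. The matrix $(c(\chi\chi'))_{\chi,\chi'}$ is symmetric and nonnegative. The vectors $(\chi(\gamma))_\chi$ form an orthogonal basis of eigenvectors, with eigenvalues $g(\gamma)$. This proves (i), and (ii) is clear.

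For (iii), sum a character over the cosets of $W$. The result is zero unless the character is trivial on $W$, in which case it is $|W|$ times a character of $\Gamma/W$. □

Let $\mathcal H_\ell$ be the additive group of $\ell\times\ell$ matrices over $\mathbb F_{q^2}$ that are Hermitian for the conjugation $\bar x=x^q$. It has $q^{\ell^2}$ elements. We recall that the map $x\mapsto x\bar x$ takes each nonzero value in $\mathbb F_q$ exactly $q+1$ times, and that a Hermitian matrix of rank $j$ is congruent to $\operatorname{diag}(I_j,0)$. In particular, the matrices of rank one are the products $vv^*$ with $v\neq0$. Their number is

$$\frac{q^{2\ell}-1}{q+1}\ge\frac{q^{2\ell-1}}2.\tag{3.1}$$

**Lemma 3.2.** *The function $g(M)=(-1/q)^{\operatorname{rank}M}$ is positive definite on $\mathcal H_\ell$.*

*Proof.* One has $\sum_{x\in\mathbb F_{q^2}}\psi(x\bar x)=1-(q+1)=-q$. Diagonalizing $M$ by congruence, we obtain

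$$g(M)=q^{-2\ell}\sum_{v\in\mathbb F_{q^2}^\ell}\psi(v^*Mv).$$

Each term of the sum is a character in the variable $M$. □

**Proposition 3.3.** *Let $q\ge2$, $u$ and $N$ be powers of two, and let $d\ge2$ be an integer. For each row of the table there is a symmetric matrix $B\ge0$ of order $N$ such that one eigenvalue is at most $\lambda$, all the others are at most $\beta$, and at least $m$ eigenvalues are at most $-1/(2q)$.*

| | Order | $\lambda$ | $\beta$ | $m$ |
|---|---|---|---|---|
| (i) | $2q^2\le N\le q^{d+1}$ | $d$ | $q/N$ | $q^2/2$ |
| (ii) | $N=uq^3$, with $2\le u\le q$ | $1$ | $1/q^2$ | $uq^2/4$ |
| (iii) | $N=q^4/u$, with $1\le u\le q/2$ | $2$ | $u/q^2$ | $q^3/4$ |
| (iv) | $N=q^8$ | $1$ | $3/q^2$ | $q^5/2$ |

*Proof.* (i) Choose an additive group $\Gamma$ of $N$ polynomials over $\mathbb F_q$, all of degree at most $d$, which contains every polynomial of degree at most one. For $\varphi,\xi\in\Gamma$, let $Z_{\varphi\xi}$ be the number of points of $\mathbb F_q$ at which $\varphi$ and $\xi$ agree. With $J$ denoting the all-ones matrix, put

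$$B=\frac1N(dJ+qI-Z).$$

A nonzero polynomial in $\Gamma$ has at most $d$ roots, so $B\ge0$. Moreover,

$$Z_{\varphi\xi}=1+\frac1q\sum_{x\in\mathbb F_q}\sum_{t\ne0}\psi(t\varphi(x))\,\psi(t\xi(x)).$$

The $q(q-1)$ characters $\varphi\mapsto\psi(t\varphi(x))$ are distinct and nontrivial, as one sees by restricting them to the affine polynomials. Hence $Z=J+(N/q)E$, where $E$ is an orthogonal projection of rank $q(q-1)$ and $EJ=0$. Thus

$$B=\frac{d-1}NJ+\frac qNI-\frac1qE.$$

Its eigenvalues are $d-1+q/N$ once, $q/N-1/q\le-1/(2q)$ with multiplicity $q(q-1)$, and $q/N$ otherwise.

(ii) Let $U\subseteq\mathbb F_q$ be an additive subgroup with $u$ elements. Restrict the function $g$ of Lemma 3.2 to the group of matrices

$$\begin{pmatrix}a&b\\\bar b&c\end{pmatrix}\in\mathcal H_2\quad\text{with }c\in U,$$

and apply Lemma 3.1. The eigenvalue $1$ occurs once, and the others equal $-1/q$ or $1/q^2$. The equation $b\bar b=ac$ has $(q-1)(u-1)(q+1)\ge uq^2/4$ solutions with $ac\ne0$. Each gives a matrix of rank one.

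(iii) With $U$ again of size $u$, sum $g$ over the cosets of $\{cI:c\in U\}$ in $\mathcal H_2$. The zero coset gives $1+(u-1)/q^2\le2$, and any other coset gives at most $u/q^2$. A coset containing a matrix of rank one gives at most $-1/q+u/q^2\le-1/(2q)$. A coset contains at most two singular matrices, so by (3.1) there are at least $q^3/4$ cosets of this last kind.

(iv) Sum $g$ over the cosets of $\{cI:c\in\mathbb F_q\}$ in $\mathcal H_3$. Matrices of rank three contribute negatively, so the zero coset gives at most $1$.

Within a coset, the nullities of the matrices add up to at most three. A nonzero coset therefore gives at most $3/q^2$. If a coset contains a matrix of rank one, then it contains no other such matrix, and at most one matrix of rank two. It then gives at most $-1/q+1/q^2\le-1/(2q)$. By (3.1), there are at least $q^5/2$ such cosets. □

## 4. Ky Fan Norms and the Worst Unitarily Invariant Norm

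The next estimate uses a normalized entrywise square of a spectral projection. This device comes from the study of threshold rank. Buhai, Hua, Steurer and Vári-Kakas [4] obtained a related comparison between the numbers of large negative and large positive eigenvalues of a graph.

**Proposition 4.1.** *Let $B\in K_2$ and $1\le k\le n$. Then*

$$\|B_-\|_{(k)}\le\min\{\sqrt k,\,n/k\}\,\|B_+\|_{(k)}.$$

*Proof.* Since $\operatorname{tr}B\ge0$,

$$\|B_-\|_{(k)}\le\operatorname{tr}B_-\le\operatorname{tr}B_+\le\frac nk\|B_+\|_{(k)}.$$

For the other bound, choose an orthogonal projection $E$ of rank at most $k$ with $-\langle B,E\rangle=\|B_-\|_{(k)}$. Put $v_i=\sqrt{E_{ii}}$ and $C_{ij}=E_{ij}/(v_iv_j)$, with $C_{ij}=0$ when $v_iv_j=0$. Then $C\succeq0$, its diagonal entries are at most one, and $E_{ij}=v_iv_jC_{ij}$.

Let $M=E\circ C$. By Schur's theorem, both $M$ and $(I-E)\circ C$ are positive semidefinite. Hence $0\preceq M\preceq I$. Also $\operatorname{tr}M=\operatorname{tr}E\le k$. Evaluating the trace in an eigenbasis of $B_+$, we get

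$$\langle B,M\rangle\le\langle B_+,M\rangle\le\|B_+\|_{(k)}.$$

The Cauchy–Schwarz inequality with the nonnegative weights $B_{ij}v_iv_j$ now gives

$$\|B_-\|_{(k)}^2=\Big(\sum_{i,j}B_{ij}v_iv_jC_{ij}\Big)^2\le(v^TBv)\,\langle B,M\rangle\le k\,\|B_+\|_{(k)}^2.$$

In the last step we used $|v|^2=\operatorname{tr}E\le k$. □

**Theorem 4.2.** *Let $n\ge2$ and $1\le k\le n$, and put $h=\min\{\sqrt k,n/k\}$. Then*

$$h/32\le\kappa_{(k)}(n)\le3+2h.$$

*Proof.* The upper bound follows from Propositions 2.3 and 4.1. For the lower bound we may assume $h\ge16$, since $\kappa_{(k)}(n)\ge1$.

Let $q$ be the power of two with $\sqrt k/2<q\le\sqrt k$. Let $N$ be the largest power of two not exceeding $\min\{n/2,q^3\}$. Then

$$2q^2\le N\le q^3,\qquad N\ge\min\{n/4,q^3\}.$$

Take $B$ from Proposition 3.3 (i) with $d=2$. Because $q^2\le k<4q^2$,

$$\|B_-\|_{(k)}\ge\frac q4,\qquad\|B_+\|_{(k)}\le2+\frac{kq}N\le6+\frac{4kq}n.$$

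Consequently

$$\mu_{(k)}(\lfloor n/2\rfloor)\ge\frac1{24/q+16k/n}\ge\frac1{48/\sqrt k+16k/n}\ge\frac h{64}.$$

Proposition 2.3 gives the result. □

**Theorem 4.3.** *Let $n\ge2$. Every unitarily invariant norm on $S_n$ satisfies $\kappa(n)\le3+2n^{1/3}$. The Ky Fan norm of index $\lceil n^{2/3}\rceil$ satisfies $\kappa(n)\ge n^{1/3}/64$.*

*Proof.* One has $\min\{\sqrt k,n/k\}\le n^{1/3}$ for every $k$. Proposition 4.1 and Ky Fan dominance therefore give

$$\|B_-\|\le n^{1/3}\|B_+\|\qquad\text{for all }B\in K_2.$$

Now apply Proposition 2.3. For $k=\lceil n^{2/3}\rceil$, the number $h$ in Theorem 4.2 is at least $n^{1/3}/2$. □

## 5. Schatten Norms

In this section $r$ is the conjugate exponent of $p$, so that $1/r=1-1/p$. The constants implicit in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $p$.

### 5.1. Upper Bounds

We begin with the moment argument of [11, 13], written for an arbitrary exponent.

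**Proposition 5.1.** *Let $j$ be an odd positive integer, and let $j\le p\le j+2$. Then*

$$\mu_p(n)\le n^{(p-j)(j+2-p)/(2p^2)}.$$

*Proof.* Let $B\in K_2$ with $\|B_+\|_p=1$. The traces of $B^j$ and $B^{j+2}$ are nonnegative. Hence

$$\operatorname{tr}B_-^{\,j}\le\operatorname{tr}B_+^{\,j}\le n^{1-j/p},\qquad\operatorname{tr}B_-^{\,j+2}\le\operatorname{tr}B_+^{\,j+2}\le1.$$

The result follows from Hölder's inequality in the form

$$\operatorname{tr}B_-^{\,p}\le(\operatorname{tr}B_-^{\,j})^{(j+2-p)/2}(\operatorname{tr}B_-^{\,j+2})^{(p-j)/2}.\qquad\square$$

For $p<2$ we need to control individual entries. The next lemma is an inequality of Hausdorff–Young type, in the spirit of [12], with weights adapted to the matrix.

**Lemma 5.2.** *Let $1<p\le2$, and let $P\succeq0$ satisfy $\operatorname{tr}P^p=1$. Let $\pi_i>0$ be numbers with $\pi_i\ge(P^p)_{ii}$. Then*

$$\sum_{i,j}\pi_i\pi_j\left|\frac{P_{ij}}{\sqrt{\pi_i\pi_j}}\right|^r\le1.$$

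*Proof.* Give the pair $(i,j)$ the measure $\nu(i,j)=\pi_i\pi_j$. Write $P=\sum_l\lambda_le_le_l^T$, with $\lambda_l>0$ and orthonormal vectors $e_l$. For complex $z$, define

$$F_z(i,j)=\frac1{\sqrt{\pi_i\pi_j}}\sum_l\lambda_l^{pz}e_l(i)e_l(j).$$

If $\operatorname{Re}z=1$, the Cauchy–Schwarz inequality gives

$$|F_z(i,j)|^2\le\frac{(P^p)_{ii}(P^p)_{jj}}{\pi_i\pi_j}\le1.$$

If $\operatorname{Re}z=1/2$, orthonormality gives $\int|F_z|^2d\nu=\sum_l\lambda_l^p=1$.

Let $G$ be a real function of $(i,j)$ with $\int|G|^pd\nu=1$. Put $G_z=\operatorname{sign}(G)|G|^{pz}$, with value zero where $G=0$. The function $G_z$ has norm one in $L^1(\nu)$ when $\operatorname{Re}z=1$, and norm one in $L^2(\nu)$ when $\operatorname{Re}z=1/2$.

Thus the entire function $z\mapsto\int F_zG_z\,d\nu$ has modulus at most one on both lines. It is bounded in the strip between them, so the three lines theorem yields $|\int F_{1/p}\,G\,d\nu|\le1$. Taking the supremum over $G$ proves the lemma. □

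We combine this lemma with the positivity of the entrywise cube of $B_-$, which is the fact behind the Krein conditions for association schemes [3].

**Proposition 5.3.** *Let $3/2\le p\le2$. Let $B\in K_2$ satisfy $\|B_+\|_p=1$ and $T:=\operatorname{tr}B_->0$. Then*

$$\|B_-\|_2^2\le4\,T^{(3-r)/2}.\tag{5.1}$$

*In particular, every symmetric nonnegative matrix, of any order, satisfies*

$$\|B_-\|_2\le2\,\|B_+\|_{3/2}.\tag{5.2}$$

*Proof.* Put $P=B_+$, $A=B_-$ and

$$\pi_i=(P^p)_{ii}+A_{ii}/T.$$

If $\pi_i=0$, then the $i$-th rows of $P$ and $A$ vanish, and we discard that index. The measure $\nu(i,j)=\pi_i\pi_j$ has total mass $4$. Define

$$a(i,j)=\frac{A_{ij}}{\sqrt{\pi_i\pi_j}},\qquad b=\max\{a,0\}.$$

Since $A\succeq0$ and $A_{ii}\le T\pi_i$, we have $|a|\le T$. Since $B\ge0$, we have $A\le P$ entrywise, so Lemma 5.2 gives $\int b^r\,d\nu\le1$. As $2\le r\le3$, it follows that

$$\int b\,d\nu\le4^{1/p}\le4,\qquad\int b^3d\nu\le T^{3-r}.$$

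On the other hand, $A$ and $A\circ A\circ A$ are positive semidefinite. Therefore

$$\int a\,d\nu=\sum_{i,j}A_{ij}\sqrt{\pi_i\pi_j}\ge0,\qquad\int a^3d\nu=\sum_{i,j}\frac{(A_{ij})^3}{\sqrt{\pi_i\pi_j}}\ge0.$$

The identities $|a|=2b-a$ and $|a|^3=2b^3-a^3$ now give $\int|a|\,d\nu\le8$ and $\int|a|^3d\nu\le2T^{3-r}$. By the Cauchy–Schwarz inequality,

$$\|A\|_2^2=\int a^2d\nu\le\Big(\int|a|\,d\nu\Big)^{1/2}\Big(\int|a|^3d\nu\Big)^{1/2}\le4\,T^{(3-r)/2}.$$

This is (5.1). For $p=3/2$ one has $r=3$, and (5.2) follows by homogeneity. □

### 5.2. The Exact Exponents

**Theorem 5.4.** *For $1\le p\le3$ and $n\ge2$, one has $\kappa_p(n)\asymp n^{\omega(p)}$, with $\omega$ given by (1.1). Moreover, $\kappa_4(n)\asymp n^{1/32}$.*

*Proof. Upper bounds.* By Proposition 2.3 it suffices to bound $\mu_p(n)$. Proposition 5.1 does this for $2\le p\le3$, with $j=1$, and for $p=4$, with $j=3$.

Let $1\le p\le2$, and let $B\in K_2$ satisfy $\|B_+\|_p=1$ and $B_-\ne0$. Then

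$$T:=\operatorname{tr}B_-\le\operatorname{tr}B_+\le n^{1/r}.$$

Hölder's inequality gives

$$\|B_-\|_p^p\le T^{2-p}\,\|B_-\|_2^{2(p-1)}.\tag{5.3}$$

If $p\le3/2$, then $\|B_+\|_{3/2}\le1$. So (5.2) and (5.3) yield

$$\|B_-\|_p^p\le4\,T^{2-p}\le4\,n^{(2-p)/r}.$$

If $3/2\le p\le2$, then (5.1), (5.3) and the identity $(p-1)r=p$ yield

$$\|B_-\|_p^p\le4\,T^{\,2-p+(p-1)(3-r)/2}=4\,T^{1/2}\le4\,n^{1/(2r)}.$$

In both cases the exponent of $n$ is $p\,\omega(p)$.

*Lower bounds.* For $p=1$, use $\kappa_1(n)\ge1$. Suppose that $p>1$. Every matrix in Proposition 3.3 satisfies

$$\|B_+\|_p^p\le\lambda^p+N\beta^p,\qquad\|B_-\|_p^p\ge m\,(2q)^{-p}.$$

We let $q$ run through the powers of two. In each of the four cases below, the other parameters are chosen so that $N\beta^p\lesssim1$, and hence $\|B_+\|_p\lesssim1$.

(a) If $1<p\le3/2$, then $r\ge3$. Use row (i) with $d=\lceil r\rceil$ and $q^r\le N<2q^r$. Then $N\beta^p=q^pN^{1-p}\le1$, and

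$$\|B_-\|_p^p\gtrsim q^{2-p}\asymp N^{(2-p)/r}.$$

(b) If $3/2\le p\le2$, use row (ii), where $u$ is the least power of two not smaller than $\max\{2,q^{2p-3}\}$. Then $N\asymp q^{2p}$ and $N\beta^p\asymp1$. Moreover,

$$\|B_-\|_p^p\gtrsim uq^{2-p}\asymp q^{p-1}\asymp N^{1/(2r)}.$$

(c) If $2\le p\le3$, use row (iii), where $u$ is the largest power of two not exceeding $\min\{q/2,q^{4-2r}\}$. Then $N\asymp q^{2r}$ and $N\beta^p=q^{2p}N^{1-p}\asymp1$. Moreover,

$$\|B_-\|_p^p\gtrsim q^{3-p}\asymp N^{(3-p)/(2r)}.$$

(d) If $p=4$, use row (iv). Then $N\beta^4=81$ and $\|B_-\|_4^4\gtrsim q=N^{1/8}$.

In every case $N$ is comparable to a fixed power of $q$. For all large $n$ we can therefore choose $q$ so that $N\le n/2$ and $N\asymp n$. Proposition 2.3 then gives the required lower bound. The finitely many remaining values of $n$ are covered by $\kappa_p(n)\ge1$. □

**Corollary 5.5.** *For each fixed $p\in[1,\infty]$, one has $\kappa_p(n)\lesssim n^{1/8}$. The order $n^{1/8}$ is attained if and only if $p=4/3$ or $p=2$.*

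*Proof.* On $[1,3/2]$ one has $\omega(p)=\frac18-2(\frac1p-\frac34)^2$. On $[3/2,2]$ one has $\omega(p)=\frac18-\frac12(\frac1p-\frac12)^2$. For $2<p<\infty$, the exponent in Proposition 5.1 is at most $1/(2p^2)<1/8$. The case $p=\infty$ is Theorem 4.2 with $k=1$. □

**Remark 5.6.** We have not determined the order of $\kappa_p(n)$ for finite $p>3$, except when $p=4$ or when $p$ is an odd integer, where Proposition 5.1 gives a constant bound.

## 6. Further Consequences

### 6.1. Measuring With Two Different Norms

The dependence on $n$ can be removed by measuring the deviation in a weaker norm than the matrix itself. The following estimate is optimal in both exponents.

**Proposition 6.1.** *For every $n$, every $Q\in K_1+K_2$ and every $(A,B)\in D(Q)$,*

$$\|A-B\|_2\le7\,\|Q\|_{3/2}.$$

*Suppose, on the other hand, that either $s=2$ and $p>3/2$, or $1\le s<2$ and $p>1$. Then there is no constant $c$, independent of $n$, such that*

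$$\inf_{(A,B)\in D(Q)}\|A-B\|_s\le c\,\|Q\|_p\qquad\text{for all }Q\in K_1+K_2.\tag{6.1}$$

*Proof.* Arguing as in (2.2) and using (5.2), we get

$$\|A-B\|_2\le\|Q\|_2+2\|B_+\|_2+4\|B_+\|_{3/2}\le7\|Q\|_{3/2}.$$

Suppose that (6.1) holds. The argument leading to (2.3) gives $2\|B_-\|_s\le c\|B_+\|_p$ for every symmetric $B\ge0$. This inequality persists when $p$ is decreased.

If $s=2$, we may thus assume $3/2<p\le2$. The matrices in case (b) of the proof of Theorem 5.4 have $\|B_+\|_p\lesssim1$, while $\|B_-\|_2^2\gtrsim u\to\infty$.

If $s<2$, we may assume $1<p\le3/2$. The matrices in case (a) have $\|B_+\|_p\lesssim1$, while $\|B_-\|_s^s\gtrsim q^{2-s}\to\infty$. Both cases give a contradiction. □

### 6.2. Error Bounds

Jameson's duality for pairs of cones [9] turns our estimates into error bounds for the doubly nonnegative cone $K_1\cap K_2$. Let $\operatorname{dist}_*$ denote distance in the norm dual to $\|\cdot\|$. Let $\eta(n)$ be the least constant such that

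$$\operatorname{dist}_*(X,K_1\cap K_2)\le\eta(n)\max\{\operatorname{dist}_*(X,K_1),\operatorname{dist}_*(X,K_2)\}\quad\text{for all }X\in S_n.\tag{6.2}$$

**Proposition 6.2.** *One has $\kappa(n)\le\eta(n)\le\kappa(n)+1$. Hence Theorems 4.2, 4.3 and 5.4 also give the order of the best constant in (6.2), for the duals of the norms covered there.*

*Proof.* If $K$ is a closed convex cone with dual cone $K^*$, then

$$\operatorname{dist}_*(X,K)=\max\{-\langle X,Y\rangle:Y\in K^*,\ \|Y\|\le1\}.$$

The cones $K_1$ and $K_2$ are self-dual. Their sum is closed by (2.2), so it is the dual cone of $K_1\cap K_2$. Thus (6.2) compares the support functions of two compact convex sets, and it is equivalent to

$$\{Q\in K_1+K_2:\|Q\|\le1\}\subseteq\{A+B:A\in K_1,\ B\in K_2,\ \|A\|+\|B\|\le\eta(n)\}.$$

The result follows from $\|A-B\|\le\|A\|+\|B\|\le\|A+B\|+\|A-B\|$. □

The upper bound (2.2) holds for every admissible decomposition, while the matrices of Lemma 2.2 admit only one. The orders of growth found here therefore remain the same if least deviation is replaced by any other rule for choosing the two summands.
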